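# Matroid optimisation problems with non-nested monomials: layered families and pairs of monomials

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick determined the polytope obtained from a matroid by linearising a nested set of monomials, and later the polytope for all monomials on a fixed set of variables. We prove a common generalisation. For every matroid and every *layered* family of monomials, linearisation constraints and extended rank inequalities give a complete description. Layered families include the two known cases, all antimatroids and the clique families of split graphs. Among down-closed families, the layered ones are exactly those for which inequalities of rank type suffice for all matroids. We also give a complete description, without auxiliary variables, for any matroid and any two monomials. It needs new inequalities, whose coefficients can grow with the degree. Given a rank oracle, both systems can be separated in strongly polynomial time.

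## 1 Introduction

The matroid polytope is described by non-negativity constraints and rank inequalities [7]. A polynomial objective function over a matroid can be made linear by introducing one variable for each monomial. The convex hull in the enlarged space, however, is known only for very few families of monomials. Every such family is useful, because its inequalities are valid for any objective function containing these monomials.

This line of research began with forests and spanning trees with one quadratic term [3, 8]. Fischer, Fischer and McCormick [9, Theorem 20] settled all matroids and all nested families. In [10] they treated the family of all monomials on a given set of variables. Two arbitrary monomials were handled by Crama and Rodríguez-Heck [6] in the unconstrained case. Under lower and upper cardinality bounds, Chen, Dash and Günlük described the nested case [4] and gave an extended formulation for two monomials [5]. The problem of two or more non-nested monomials over a general matroid was raised in [9, Sect. 5]. As far as we know, it was open even for two disjoint quadratic monomials over a graphic matroid.

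We prove three results.

- Theorem 7 gives a complete description for every matroid and every layered family (Definition 3). This class strictly contains both the nested families and the families of all monomials on a set.
- Theorem 14 gives a complete description in the original variables for every matroid and any two monomials, whatever their degrees and their intersection.
- Theorem 17 determines the down-closed families for which inequalities of rank type (Definition 16) always suffice. They are the layered ones, namely the clique families of split graphs. For quadratic objective functions this means that the products form a star or a double star.

We now fix the setting. Let $M=(E,\mathcal I)$ be a matroid with rank function $r$. We write $x(T)=\sum_{e\in T}x_e$, use $+$ and $-$ for union and difference of sets, and denote the incidence vector of $S$ by $\chi^S$. The bracket $[\,\cdot\,]$ is 1 if its argument is true and 0 otherwise.

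A *monomial family* is a family $\mathcal H\subseteq 2^E$ containing $\emptyset$ and all singletons. Its members of size at least two are called *non-linear*, and their union is $\bar E$. We do not assume that $\bar E$ is independent. Our object is
$$P_M^{\mathcal H}:=\operatorname{conv}\{y^S: S\in\mathcal I\},\qquad y^S_H:=[H\subseteq S]\quad(H\in\mathcal H).$$
Here $y_\emptyset=1$ is a constant and $x_e:=y_{\{e\}}$. The polytope for bases, and so for spanning trees, is the face $x(E)=r(E)$.

For $X,T\subseteq E$ put
$$\rho_X(T):=r(T\cup X)-|X\setminus T|.$$
This function is submodular in $T$, and $|S\cap T|\le\rho_X(T)$ whenever $X\subseteq S\in\mathcal I$. For $X\in\mathcal I$ and $w\in\mathbb R^E$ put $h_X(w):=\max\{w(S):X\subseteq S\in\mathcal I\}$. We abbreviate $\{e:w_e\ge\tau\}$ to $\{w\ge\tau\}$. For a monotone submodular $f$ with $f(\emptyset)=0$ let $P(f):=\{x\ge0: x(T)\le f(T)\text{ for all }T\}$. We use the following classical facts.

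**Theorem 1** (Edmonds [7], see also [13]; for (iv) see [12])

1. *(i) $P(r)$ equals $P_M:=\operatorname{conv}\{\chi^S:S\in\mathcal I\}$.*
2. *(ii) $P(\sum_i\lambda_if_i)=\sum_i\lambda_iP(f_i)$ for functions $f_i$ as above and $\lambda_i\ge0$.*
3. *(iii) The greedy algorithm finds a set attaining $h_X(w)$, using only the order relations among the numbers $w_e$ and $0$. Every set $S$ attaining $h_X(w)$ satisfies $|S\cap T|=\rho_X(T)$ for all $T=\{w\ge\tau\}$ with $\tau>0$. For integral $w$,*
$$h_X(w)=w(X)+\sum_{\tau=1}^{\infty}\big(r(X\cup\{w\ge\tau\})-|X|\big).$$
4. *(iv) If $D_1,\dots,D_m$ are pairwise disjoint, then $P_M$ remains integral when integral lower or upper bounds are imposed on $x(D_1),\dots,x(D_m)$.*

We also need a standard variant of Brualdi's exchange theorem [2].

**Observation 2** *Let $S,R\in\mathcal I$ and $e\in S\setminus R$. There is a set $F\subseteq R\setminus S$ with $|F|\le1$ such that $S-e+F$ and $R+e-F$ are independent.*

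Section 2 treats layered families and Sect. 3 treats two monomials. Section 4 shows where larger coefficients are unavoidable. Separation is the subject of Sect. 5, and Sect. 6 lists extensions and open questions. Two routine proofs are in the Appendix.

## 2 Complete description of $P_M^{\mathcal H}$ for layered families

A *jump* of a family $\mathcal A$ is a pair $(X,Y)$ of members with $X\subset Y$ and $|Y\setminus X|\ge2$ such that no member lies strictly between them.

**Definition 3** A monomial family $\mathcal H$ is *layered*, with *skeleton* $\mathcal A\subseteq\mathcal H$, if the following conditions hold.

**(L1)** $\mathcal A$ contains $\emptyset$ and is closed under union.

**(L2)** Every member of $\mathcal H\setminus\mathcal A$ has the form $Z+e$ with $Z\in\mathcal A$. For every $e\in E$, the family $\mathcal A_e:=\{Z\in\mathcal A: e\notin Z,\ Z+e\in\mathcal H\}$ is closed under union.

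**(L3)** For every jump $(X,Y)$ of $\mathcal A$, each member of $\mathcal A$ is a subset of $X$ or a superset of $Y$, and each non-linear member of $\mathcal H$ is a subset or a superset of $Y$.

**Example 4** The following families, completed by $\emptyset$ and the singletons, are layered.

(a) *Nested families* $E_1\subset\dots\subset E_l$, with skeleton $\{\emptyset,E_1,\dots,E_l\}$.

(b) *Antimatroids*, that is, families $\mathcal A$ satisfying (L1) in which every non-empty member has an element whose deletion gives a member. Here $\mathcal A$ is its own skeleton. It has no jumps: for members $X\subsetneq Y$, build $Y$ one element at a time within $\mathcal A$, and unite $X$ with the first set not contained in $X$. Examples are the family $2^{\bar E}$ of [10] and the ideals of any partial order.

(c) *The cliques of a split graph*, that is, of a graph whose nodes can be partitioned into a clique $K$ and a stable set. Take $\mathcal A=2^K$. Then $\mathcal A_e$ consists of all sets of neighbours of $e$ in $K$.

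(d) *Mixtures* such as $2^{K}\cup\{E_1,\dots,E_l\}\cup\{X:E_l\subseteq X\subseteq K'\}$ for $K\subset E_1\subset\dots\subset E_l\subset K'$. This family is its own skeleton.

Fix a layered family $\mathcal H$ with skeleton $\mathcal A$. We classify each set $S\subseteq E$ by $\kappa(S)$, the largest member of $\mathcal A$ contained in $S$. This is a disjunctive approach in the sense of Balas [1]. Its relation to Minkowski sums is well known [14], and related classifications of sets by their monomials appear in [4, 10].

Let $N:=\mathcal H\setminus\mathcal A$. The representation $H=Z+e$ with $Z\in\mathcal A$ of a member $H\in N$ is unique, since two different such sets $Z$ would have union $H$. We call $H$ a *copy* of $e$. For $A\in\mathcal A$ define
$$\Phi_A:=\{e\in E:A+e\notin\mathcal A\},\qquad \pi_A(e):=Z+e\quad(e\in\Phi_A),$$
where $Z$ is the largest member of $\mathcal A_e$ contained in $A$. We have $\pi_A(e)\notin\mathcal A$, for otherwise $A+e\in\mathcal A$ by (L1). So $\pi_A(e)$ is a copy of $e$, and $\pi_A\colon\Phi_A\to N$ is injective. Note that $\Phi_A\cap A=\emptyset$ and $S\setminus\kappa(S)\subseteq\Phi_{\kappa(S)}$.

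Define $\lambda\in\mathbb R^{\mathcal A}$ and $\xi\in\mathbb R^N$ by
$$y_H=\sum_{A\in\mathcal A,\,A\supseteq H}\lambda_A+
\begin{cases}0,&H\in\mathcal A,\\[2pt] \displaystyle\sum_{H'\supseteq H,\ H'\text{ a copy of }e}\xi_{H'},&H\text{ a copy of }e.\end{cases}\tag{1}$$
This system is triangular with unit diagonal. Thus $\lambda_A$ and $\xi_H$ are integral linear forms in $y$ that determine $y$. They are not additional variables. The equation for $H=\emptyset$ reads $\sum_A\lambda_A=1$.

**Observation 5** *For $y=y^S$ and $A=\kappa(S)$, the vector $\lambda$ is the unit vector of $A$, and $\xi=\chi^{\pi_A(S\setminus A)}$.*

If $(X,Y)$ is a jump, then $Y\setminus X\subseteq\Phi_X$. So the following system is well defined.

**Lemma 6** *These inequalities are valid for $P_M^{\mathcal H}$:*
$$\lambda\ge0,\qquad \xi\ge0,\tag{2}$$
$$\xi(U)+\lambda_X\le\sum_{A\in\mathcal A}|\pi_A^{-1}(U)|\,\lambda_A,\qquad (X,Y)\text{ a jump},\ U=\pi_X(Y\setminus X),\tag{3}$$
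$$\xi(U)\le\sum_{A\in\mathcal A}\big(r(A\cup\pi_A^{-1}(U))-|A|\big)\lambda_A,\qquad U\subseteq N.\tag{4}$$

*Proof* Let $S\in\mathcal I$ and $A=\kappa(S)$. Observation 5 gives (2) and $\xi(U)=|S\cap\pi_A^{-1}(U)|$. This proves (3) for $A\ne X$. For $A=X$ use $\pi_X^{-1}(U)=Y\setminus X\not\subseteq S$. Inequality (4) holds because $A\cup(S\cap\pi_A^{-1}(U))$ is independent. □

The linearisation constraints (2) and (3) do not depend on $M$. We call (4) the *extended rank inequalities*.

**Theorem 7** *For every matroid $M$ and every layered family $\mathcal H$, inequalities (2)–(4) completely describe $P_M^{\mathcal H}$.*

*Proof* Let $y$ satisfy (2)–(4). Call $(A,S)\in\mathcal A\times\mathcal I$ a *pair* if $A\subseteq S\subseteq A\cup\Phi_A$. Call the pair *correct* if $\kappa(S)=A$. A *representation* is a non-negative function $p$ on the pairs with
$$\lambda_A=\sum_Sp(A,S)\quad(A\in\mathcal A),\qquad \xi=\sum_{(A,S)}p(A,S)\,\chi^{\pi_A(S\setminus A)}.$$
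By Observation 5 it suffices to find a representation supported on correct pairs.

**Claim 1** *A representation exists.*

Inequality (4) for $U=\emptyset$ forces $\lambda_A=0$ for all dependent $A$. For independent $A$, the function $r_A(U):=r(A\cup\pi_A^{-1}(U))-|A|$ is the rank function of a matroid on $N$. Its independent sets are the sets $\pi_A(S\setminus A)$ for pairs $(A,S)$. By (2), (4) and Theorem 1(ii), we have $\xi\in\sum_A\lambda_AP(r_A)$. Theorem 1(i) now proves the claim.

The representations form a polytope. Choose one, $p$, that minimises the total weight of the incorrect pairs.

**Claim 2** *This weight is zero.*

Suppose that $(X,S)$ is incorrect and $p(X,S)>0$. Take a minimal $Y\in\mathcal A$ with $X\subsetneq Y\subseteq S$. Since $S\setminus X\subseteq\Phi_X$, the pair $(X,Y)$ is a jump. With $U=\pi_X(Y\setminus X)$, inequality (3) says
$$\sum_{(A,R)}p(A,R)\Big(|\pi_A^{-1}(U)\setminus R|-[A=X]\Big)\ge0.$$
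The term of $(X,S)$ is negative. Hence some pair $(A,R)$ of positive weight satisfies
$$|\pi_A^{-1}(U)\setminus R|>[A=X].\tag{5}$$
Pick $e\in\pi_A^{-1}(U)\setminus R$. As $\pi_A(e)\in U$ is a copy of $e$, we have $e\in Y\setminus X$ and $\pi_A(e)=\pi_X(e)$. Since $e\notin A$, condition (L3) gives $A\subseteq X$. Observation 2 yields independent sets
$$S'=S-e+F,\qquad R'=R+e-F.$$

Suppose that $F=\{f\}$. Then $f\notin Y$, so $f\in R\setminus A\subseteq\Phi_A$. By (L3), $X+f\notin\mathcal A$, and $Z+f\notin\mathcal H$ for every non-empty $Z\subseteq X$. Therefore $f\in\Phi_X$ and $\pi_X(f)=\pi_A(f)=\{f\}$.

Whether or not $F$ is empty, it follows that $(X,S')$ and $(A,R')$ are pairs and
$$\chi^{\pi_X(S'\setminus X)}+\chi^{\pi_A(R'\setminus A)}=\chi^{\pi_X(S\setminus X)}+\chi^{\pi_A(R\setminus A)}.$$
The pair $(X,S')$ is correct by (L3), because $Y\not\subseteq S'$.

If $(A,R)$ is correct, then so is $(A,R')$. Otherwise $\kappa(R')$ would contain $e$, and hence $Y$ by (L3). Then $Y-e\subseteq R$, so $X\subseteq\kappa(R)=A$ and $A=X$. Both sides of (5) would then equal 1.

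Now move a small positive weight from $(X,S)$ to $(X,S')$, and the same weight from $(A,R)$ to $(A,R')$. The result is a representation with less weight on incorrect pairs, a contradiction. □

**Remark 8** Theorem 7 implies [9, Theorem 20]. In Example 4(a), with $|E_1|\ge 2$, put $E_0=\emptyset$, $y_j=y_{E_j}$ and $y_{l+1}=0$. The set $N$ consists of the singletons. We have $\lambda_{E_j}=y_j-y_{j+1}$, and $\xi_{\{e\}}=x_e-y_j$ for $e\in E_j\setminus E_{j-1}$. Inequality (3) becomes
$$x(E_{j+1}\setminus E_j)+y_j-y_{j+1}\le|E_{j+1}\setminus E_j|.$$
If all steps are jumps, (4) becomes $x(T)\le\sum_j(y_j-y_{j+1})\rho_{E_j}(T)$. These are the inequalities of [9], where closed sets $T$ suffice by [9, Remark 10].

If $E_{j+1}=E_j+e$, then $e$ is dropped from $T$ in the $j$th term of (4). This matters only if $e\in T$ is not spanned by $(E_j\cup T)-e$. In that case (4) is the sum of the inequality for $T-e$ and the linearisation constraint $x_e+y_j-y_{j+1}\le1$.

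For a non-nested example, take the products $y_{ue}=x_ux_e$, $e\in L$, and the skeleton $\{\emptyset,\{u\}\}$. Then (4) reads
$$x(T)+\sum_{e\in L_0}(x_e-y_{ue})+\sum_{e\in L_1}y_{ue}\le(1-x_u)\,r(T\cup L_0)+x_u\big(r(T\cup L_1+u)-1\big)$$
for $T\subseteq E\setminus(L+u)$ and $L_0,L_1\subseteq L$.

## 3 Complete description of $P_M^{A,B}$

Let $P_M^{A,B}$ be the polytope for exactly two non-linear members $A$ and $B$. Loops and dependent monomials only contribute variables equal to zero, and nested families are covered by Theorem 7. We therefore assume that $M$ has no loops, that $A,B\in\mathcal I$, and that neither set contains the other. The union $A\cup B$ may be dependent.

The sets $\emptyset$, $A$, $B$ and the singletons show that $P_M^{A,B}$ is full-dimensional. A *root* of an inequality is an independent set at which it is tight. If a facet defining inequality is not a positive multiple of a given non-trivial valid inequality, then the latter is strict at one of its roots. As in [9], we combine this fact with exchanges between roots.

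Put $C:=A\cap B$, $D:=(A\cup B)\setminus C$ and $\bar x(X):=|X|-x(X)$. We use four classes of inequalities.

The first consists of the standard linearisation and the 2-link inequalities of [6]. For $\{X,Y\}=\{A,B\}$,
$$x\ge0,\qquad 0\le y_X\le x_e\ \ (e\in X),\qquad y_X\ge1-\bar x(X),\qquad y_Y\ge y_X-\bar x(Y\setminus X).\tag{6}$$

For the second class define, for $T\subseteq E$, an affine form and an integer:
$$s(T):=(1-y_A-y_B)\,r(T)+y_A\rho_A(T)+y_B\rho_B(T)-x(T),$$
$$\delta(T):=\rho_A(T)+\rho_B(T)-r(T)-\rho_{A\cup B}(T).$$
Let $\mathcal L$ consist of the forms $0$, $y_A+y_B-1$, $y_A+y_B-x_e$ for $e\in C$, and $s(T)/\delta(T)$ for $\delta(T)<0$. Let $\mathcal U$ consist of $y_A$, $y_B$, and $s(T)/\delta(T)$ for $\delta(T)>0$. The *combined rank inequalities* are
$$s(T)\ge0\quad(\delta(T)=0),\qquad \ell\le u\quad(\ell\in\mathcal L,\ u\in\mathcal U).\tag{7}$$

The *chain inequalities* are
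$$w^Tx-y_B\le y_A\,h_A(w)+(1-y_A)\big(h_\emptyset(w-\chi^B)+|B|-1\big),\qquad w\in\{0,\dots,|B|\}^E,\tag{8}$$
together with those obtained by interchanging $A$ and $B$. By Theorem 1(iii), their coefficients are explicit sums of ranks along chains of level sets.

Finally, let $\gamma(T):=\rho_D(T)-\rho_C(T)+2$. The *overlap inequalities* are
$$x(T)-\bar x(D)+\gamma(T)\big(1-\bar x(C)\big)-y_A-y_B\le\rho_D(T),\qquad T\subseteq E,\ \gamma(T)\ge1.\tag{9}$$

It helps to restate (7). For $t\in\mathbb R$ put
$$\lambda_\emptyset=1-y_A-y_B+t,\quad\lambda_A=y_A-t,\quad\lambda_B=y_B-t,\quad\lambda_{A\cup B}=t.$$
Then $s(T)-\delta(T)t=\sum_X\lambda_X\rho_X(T)-x(T)$. So (7) holds if and only if some $t$ satisfies
$$\lambda\ge0,\qquad x_e\ge y_A+y_B-t\ \ (e\in C),\qquad x(T)\le\sum_X\lambda_X\rho_X(T)\ \ (T\subseteq E).\tag{10}$$

**Lemma 9** *Inequalities (6)–(9) are valid for $P_M^{A,B}$. Inequality (8) is valid even for all $w\in\mathbb R^E$.*

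*Proof* Consider the point of a set $S\in\mathcal I$. Inequalities (6) are immediate, and (10) holds with $t=y_Ay_B$.

If $A\subseteq S$, then (8) follows from $w(S)\le h_A(w)$. Otherwise it follows from $w(S)-y_B\le(w-\chi^B)(S)+|B|-1$.

For (9), first let $C\subseteq S$. Then $|S\cap T|\le\rho_C(T)$ and $|D\setminus S|+y_A+y_B\ge2$, which gives (9). If $C\not\subseteq S$, the term with $\gamma(T)$ is non-positive. We then use the estimate
$$|S\cap T|-|D\setminus S|\le|S\cap(T\cup D)|-|D\setminus T|\le\rho_D(T),\tag{11}$$
which holds for all $S\in\mathcal I$. □

We prove completeness by distinguishing the signs of the coefficients of $y_A$ and $y_B$.

**Lemma 10** *Every valid inequality $w^Tx+ay_A+by_B\le c$ with $a,b\ge0$ is implied by (6) and (7).*

*Proof* Let $(x,y_A,y_B)$ satisfy (6) and (7), and choose $t$ as in (10). The vector $\xi:=x-\sum_X\lambda_X\chi^X$ is non-negative and satisfies
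$$\xi(T)\le\sum_X\lambda_X\big(r(T\cup X)-|X|\big),\qquad T\subseteq E.$$
Taking $T=\emptyset$ shows that $t=0$ if $A\cup B$ is dependent. By Theorem 1(i) and (ii), we can write $x=\sum_X\lambda_Xx^X$, where $x^X$ is a convex combination of independent supersets of $X$ whenever $\lambda_X>0$. Hence $P_M^{A,B}$ contains a point $(x,y_A',y_B')$ with $y_A'\ge y_A$ and $y_B'\ge y_B$. The claim follows. □

For negative coefficients we use Lagrange multipliers.

**Lemma 11** *Let $X\in\mathcal I$, let $D_1,\dots,D_m$ be pairwise disjoint, and let $\beta\in\mathbb R^m_+$. Suppose that*
$$w(S)-\sum_i\beta_i[D_i\subseteq S]\le c\qquad(X\subseteq S\in\mathcal I).\tag{12}$$
*Then there are $\mu_i\in[0,\beta_i]$ with*
$$w(S)+\sum_i\mu_i\big(|D_i\setminus S|-1\big)\le c\qquad(X\subseteq S\in\mathcal I).\tag{13}$$
*A set $S$ that is tight in (12) is tight in (13). For such a set, $D_i\subseteq S$ implies $\mu_i=\beta_i$, and $|D_i\setminus S|\ge2$ implies $\mu_i=0$.*

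*Proof* Let $Q$ be the face of $P_M$ given by $x_e=1$ for $e\in X$, and let
$$g(x):=w^Tx-\sum_i\beta_i\max\{0,1-\bar x(D_i)\}=\min_{0\le\mu\le\beta}\Big(w^Tx+\sum_i\mu_i(\bar x(D_i)-1)\Big).$$
The hyperplanes $\bar x(D_i)=1$ divide $Q$ into polytopes on which $g$ is affine. These polytopes are integral by Theorem 1(iv). So (12) gives $g\le c$ on $Q$, and the minimax theorem gives (13). The remaining statements follow by examining equality in $-\beta_i[D_i\subseteq S]\le\mu_i(|D_i\setminus S|-1)$. □

**Lemma 12** *Let $w^Tx+ay_A-y_B\le c$ with $a\ge0$ define a facet that is not defined by (6). Then it is a chain inequality (8).*

*Proof* We proceed in three steps.

**Claim 1** *We have $w\ge0$.*

For $e\notin A$ some root contains $e$, since the facet is not $x_e\ge0$. For $e\in A$ some root contains $e$ but not $A$, since the facet is not $y_A\le x_e$. Deleting $e$ from this root leaves $y_A$ unchanged and does not increase $y_B$. Hence $w_e\ge0$.

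**Claim 2** *The inequality equals (8) for the real vector $w$.*

Apply Lemma 11 twice with $m=1$, $D_1=B$ and $\beta_1=1$. The first application uses $X=\emptyset$ and right-hand side $c$, which is allowed because $a\ge0$. The second uses $X=A$ and right-hand side $c-a$. Call the multipliers $\mu$ and $\mu'$.

Roots not containing $A$ are tight in the first application, and roots containing $A$ are tight in the second. Since the facet is not defined by (6), some root contains $B$ and some root misses at least two elements of $B$. Thus $\{\mu,\mu'\}=\{0,1\}$.

Suppose that $\mu=0$ and $\mu'=1$. Then every root containing $B$ contains $A$. Fix such a root $S$. We show that all roots satisfy
$$y_B=y_A-\bar x(B\setminus A).$$
A root containing $A$ misses at most one element of $B$, so it satisfies this equation. A root $R$ not containing $A$ has $y_A=y_B=0$ and $w(R)=c$. Assume that it misses some $e\in B\setminus A$, and apply Observation 2 to $S$, $R$ and $e$. Since $\mu=0$, we have $w(R+e-F)\le c$, so $w_e\le w(F)$. But $S-e+F$ contains $A$ and not $B$, so its left-hand side is at least $c+1$. This is impossible, and therefore $R$ also satisfies the equation. The facet is then a 2-link inequality, a contradiction.

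Hence $\mu=1$ and $\mu'=0$. By (13),
$$h_\emptyset(w-\chi^B)+|B|-1\le c,\qquad h_A(w)\le c-a.$$
So every root is tight for the valid inequality (8) belonging to $w$. The two inequalities have the same coefficient of $y_B$, and so they coincide.

**Claim 3** *We have $w\in\{0,\dots,|B|\}^E$.*

We perturb $w$, in the manner of [4, Lemma 5]. Suppose that there is a set $U\neq\emptyset$ such that adding $\varepsilon\chi^U$, for small $|\varepsilon|$, preserves all order relations among $0$ and the entries of $w$, and also among $0$ and the entries of $w-\chi^B$. By Theorem 1(iii), both $h_A(w+\varepsilon\chi^U)$ and $h_\emptyset(w+\varepsilon\chi^U-\chi^B)$ are then affine in $\varepsilon$ near zero. Our inequality is thus the average of the valid inequalities (8) for $w\pm\varepsilon\chi^U$. These have the same coefficient of $y_B$ but different $x$-coefficients, which is impossible for a facet. So no such $U$ exists.

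Taking $U=\{e:w_e\notin\mathbb Z\}$ shows that $w$ is integral. Now let $\tau$ be an integer with $1\le\tau\le\max_ew_e$. If no element of $B$ had weight $\tau$, we could take $U=\{w\ge\tau\}=\{w-\chi^B\ge\tau\}$. So every such $\tau$ is the weight of an element of $B$, and $\max_ew_e\le|B|$. □

**Lemma 13** *Every facet defining inequality $w^Tx-ay_A-by_B\le c$ with $a,b>0$ is a positive multiple of an overlap inequality (9).*

*Proof* Put $D_1=A\setminus B$ and $D_2=B\setminus A$. Call a root *high* if it contains $C$, and *low* otherwise. A low root $R$ satisfies $w(R)=c$.

The facet is not defined by (6), so some root contains $A$ and some root contains $B$. Lemma 11 with $X=C$ and $\beta=(a,b)$ therefore has the multipliers $(a,b)$. This gives the following.

**Claim 1** *A high root misses at most one element of each of $D_1$ and $D_2$. It maximises $w':=w-a\chi^{D_1}-b\chi^{D_2}$ over the independent supersets of $C$.*

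Fix a root $S\supseteq A$.

**Claim 2** *A low root misses exactly one element of $C$.*

Suppose that a root $R$ misses two elements of $C$, and let $e$ be one of them. Neither of the sets $S-e+F$ and $R+e-F$ from Observation 2 contains $C$. Hence $w(S)+w(R)\le2c$. But $w(S)\ge c+a$ and $w(R)=c$, a contradiction.

**Claim 3** *We have $a=b$. There is a $\tau>0$ such that $w_e=\tau$ for every $e\in D$ missed by some low root.*

Since the facet is not $y_A\ge1-\bar x(A)$, some root misses at least two elements of $A$. By Claims 1 and 2, this root is low and misses an element of $D_1$.

Let $R$ be any low root and let $e\in D_1\setminus R$. Apply Observation 2 to $S$, $R$ and $e$. The set $R+e-F$ does not contain $C$, so $w_e\le w(F)$. The set $S-e+F$ contains $C$, so Claim 1 gives
$$w(F)-b\,|F\cap D_2|\le w_e-a.$$
Consequently $F=\{f\}$ with $f\in D_2$, and $b\ge a$. By symmetry $a=b$, and the two estimates then give $w_e=w_f$.

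By Claim 1, $f$ is the only element of $B\setminus S$. So $\tau:=w_f$ does not depend on $R$ or $e$. Comparing $S$ with $S-e$ in Claim 1 gives $\tau\ge a>0$. Finally, $S-e+f$ is a root that contains $B$ and misses exactly the element $e$ of $A$. Repeat the argument with this root and with $A$, $B$ interchanged. It shows that every element of $D_2$ missed by a low root has weight $w_e=\tau$. This proves Claim 3.

Scale the inequality so that $a=b=1$. Then $w(J)-2[C\subseteq J]\le c$ for all $J\in\mathcal I$, with equality for low roots. By Lemma 11 there is a $\mu$ such that all low roots maximise $v:=w-\mu\chi^C$ over $\mathcal I$. By Claim 1, all high roots maximise $v-\chi^D$ over the independent supersets of $C$. Put
$$T:=\{v-\chi^D\ge\tau\},\qquad T':=\{v\ge\tau\},$$
so that $T\subseteq T'\subseteq T\cup D$. We check that every root satisfies (9) for $T$ with equality.

A high root $J$ has $|J\cap T|=\rho_C(T)$ by Theorem 1(iii), and $|D\setminus J|+y_A+y_B=2$ by Claim 1. So it gives equality.

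For a low root $R$, Theorem 1(iii) shows that $R\cap T'$ is a basis of $T'$. Claim 3 gives $D\setminus R\subseteq T'\setminus T$. Thus $R$ contains $(T\cup D)\setminus T'$, and $R\cap(T\cup D)$ is a basis of $T\cup D$. Since $D\setminus R$ is also disjoint from $T$, both estimates in (11) are tight. Moreover, $\bar x(C)=1$ by Claim 2, and $y_A=y_B=0$. So $R$ gives equality as well.

Lastly, (11) for the root $S$ reads $\rho_C(T)-1\le\rho_D(T)$, that is, $\gamma(T)\ge1$. Hence the inequality for $T$ belongs to (9) and defines our facet. □

Lemmas 10, 12 and 13 cover all sign patterns, up to interchanging $A$ and $B$. Together with Lemma 9 they prove our second main result.

**Theorem 14** *Let $M$ be a loopless matroid, and let $A$, $B$ be independent sets of size at least two, neither containing the other. Then (6)–(9) completely describe $P_M^{A,B}$.*

In particular, the facets found in [9, Examples 34 and 35] are chain inequalities, with $w=\chi^{T\cup B}$ for the sets $T$ given there.

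## 4 Facetial structure

We first show that the range of $w$ in (8) cannot be reduced in general.

**Proposition 15** *For every $k\ge2$ there are a graphic matroid $M$ and disjoint sets $A$, $B$ of size $k$, with $A\cup B\in\mathcal I$, such that a facet defining chain inequality has all the coefficients $1,\dots,k$ on elements outside $A\cup B$.*

*Proof* Take a path $p_1,q_1,p_2,q_2,\dots,p_k,q_k$ with edges $a_i=p_iq_i$ and $f_i=q_ip_{i+1}$. Join a further node to $p_i$ by an edge $b_i$ and to $q_i$ by an edge $e_i$. Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$, and set
$$w_{a_i}=i-1,\qquad w_{b_i}=w_{e_i}=w_{f_i}=i.$$
For $\tau=1,\dots,k$ we have $r(A\cup\{w\ge\tau\})-|A|=k-\tau+1$ and $r(\{w-\chi^B\ge\tau\})=2(k-\tau)+1$. Hence $h_A(w)=h_\emptyset(w-\chi^B)=k^2$, and (8) reads
$$w^Tx+(k-1)y_A-y_B\le k^2+k-1.$$
The sets $S_A=A\cup\{e_1,\dots,e_k\}$ and $S_B=B\cup\{e_1,\dots,e_k\}$ are roots. So are
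$$S_A-e_i+b_i,\quad S_A-e_i+f_i,\quad S_B-b_1,\quad S_B-b_i+a_i,\quad S_B-b_{i+1}+f_i.$$
Suppose that all these roots satisfy $u^Tx+\alpha y_A-\beta y_B=c$. Comparison with $S_A$ and $S_B$ gives
$$u_{b_i}=u_{e_i}=u_{f_i},\qquad u_{b_1}=\beta,\qquad u_{a_i}=u_{b_i}-\beta,\qquad u_{f_i}=u_{b_{i+1}}-\beta.$$
Thus $u=\beta w$, and then $S_B$ and $S_A$ determine $c$ and $\alpha$. The equation is unique up to scaling, so the inequality defines a facet. □

We next ask when such coefficients can be avoided. Consider a monomial family with $\bar E\ne\emptyset$. By adding or removing singletons, we regard it as a family on any ground set containing $\bar E$.

**Definition 16** An inequality $\alpha^Ty\le c$ is *of rank type* if every $x_e$ with $e\notin\bar E$ has coefficient 0 or 1. The other coefficients and $c$ are arbitrary. The family $\mathcal H$ is *rank describable* if, for every matroid in which $\bar E$ is independent, $P_M^{\mathcal H}$ is described by $x\ge0$ and inequalities of rank type.

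Every layered family is rank describable. Indeed, (L1) and (L2) force the members of the skeleton to lie in $\bar E$, so the family is layered on every ground set. For $e\notin\bar E$ we have $\xi_{\{e\}}=x_e$, and $x_e$ occurs in no other coordinate of $(\lambda,\xi)$. Theorem 7 thus gives the required description. The converse holds for families that are *down-closed*, that is, closed under taking subsets.

**Theorem 17** *For a down-closed monomial family $\mathcal H$ with $\bar E\neq\emptyset$, the following are equivalent.*

1. *$\mathcal H$ is the family of cliques of a split graph.*
2. *$\mathcal H$ is layered.*
3. *$\mathcal H$ is rank describable.*

*Proof* It remains to show that 3 implies 1. Let $G$ be the graph whose edges are the two-element members of $\mathcal H$. By the theorem of Földes and Hammer [11], a graph is split if and only if it has no induced $2K_2$, $C_4$ or $C_5$.

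Suppose that 3 holds and 1 fails. Take a minimal clique of $G$ outside $\mathcal H$, or one of these induced subgraphs. Its node set $V\subseteq\bar E$ is of one of three kinds:

(a) the non-linear members within $V$ are two disjoint pairs, and $|V|=4$;

(b) the members within $V$ are the proper subsets of $V$, and $d:=|V|\ge3$;

(c) the non-linear members within $V$ are the edges of a cycle $v_1,\dots,v_n$ through $V$, with $n\in\{4,5\}$.

The restriction of $\mathcal H$ to $V$ is rank describable. To see this, add $\bar E\setminus V$ to a given matroid as coloops and set $y_H=0$ for all $H\not\subseteq V$. So case (a) contradicts Proposition 15 with $k=2$.

In case (b), take the uniform matroid of rank $d$ on $V+p+q$. Fix $y_H=2^{-|H|}$ for all $H\subsetneq V$, and let $Q$ be the resulting polygon of points $(x_p,x_q)$. By Möbius inversion, the distributions of $S\cap V$ with these values are exactly
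$$\Pr(S\cap V=X)=2^{-d}\big(1+\theta(-1)^{|V\setminus X|}\big),\qquad-1\le\theta\le1.$$
For given $\theta$, the largest values of $x_p$ and of $x_p+x_q$ are
$$1-2^{-d}(1+\theta)\qquad\text{and}\qquad2-2^{-d}\big(2(1+\theta)+d(1-\theta)\big).$$
The first is maximal only for $\theta=-1$. As $d\ge3$, the second is maximal only for $\theta=1$. So no point of $Q$ maximises both $x_p$ and $x_p+x_q$.

On the other hand, $Q$ is described by non-negativity and upper bounds on $x_p$, $x_q$ and $x_p+x_q$. Let $m_p$, $m_q$ and $m$ be the maxima of these three functions on $Q$. Then $m_p\le m\le m_p+m_q$, so $(m_p,m-m_p)\in Q$. This point maximises both functions, a contradiction.

In case (c), take the uniform matroid of rank 3 on $\{v_1,v_2,v_3,p,q\}$ and add $v_4,\dots,v_n$ as coloops. Fix all $x_{v_i}$ to $1/2$. Fix $y_{\{v_i,v_{i+1}\}}=1/2$ for $3\le i<n$, and fix the other three products to $1/4$. Every set in a convex combination with these values contains all or none of $v_3,\dots,v_n$. The resulting polygon is therefore that of case (b) with $d=3$, and we reach the same contradiction. □

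A *double star* is a tree with exactly two nodes that are not leaves. Apart from isolated nodes, the triangle-free split graphs with at least one edge are the stars and the double stars. This gives the quadratic case.

**Corollary 18** *A non-empty set of quadratic monomials is rank describable if and only if the corresponding edges form a star or a double star.*

## 5 Separation

Submodular functions can be minimised in strongly polynomial time. This remains true over a family of sets closed under union and intersection that is given as the ideals of a partial order [13, Chaps. 45 and 49].

**Theorem 19** *Let $M$ be given by a rank oracle. The separation problem can be solved in strongly polynomial time for $P_M^{A,B}$, and for $P_M^{\mathcal H}$ when a layered family and its skeleton are given as lists.*

*Proof* For a layered family, compute $(\lambda,\xi)$ from (1) and check (2) and (3) directly. Once $\lambda\ge0$, the slack of (4) is submodular in $U$, so one minimisation suffices.

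For two monomials, first check (6) and $x\in P_M$. We may then assume that all variables lie in $[0,1]$.

*Inequalities (7).* Start with $t$ equal to the largest of $0$, $y_A+y_B-1$ and the values $y_A+y_B-x_e$ for $e\in C$. If $t>\min\{y_A,y_B\}$, we have a violated inequality. Otherwise $\lambda\ge0$ in (10), so $s(T)-\delta(T)t$ is submodular. Let $T$ be a minimiser.

- If the minimum is non-negative, then (10) holds.
- If it is negative and $\delta(T)\ge0$, then $T$ and the current lower bound give a violated inequality.
- Otherwise replace $t$ by $t'=s(T)/\delta(T)>t$ and repeat.

If the next minimiser $T'$ also has negative value, then
$$s(T')-\delta(T')t\ge s(T)-\delta(T)t,\qquad s(T')-\delta(T')t'<0=s(T)-\delta(T)t'.$$
Hence $\delta(T')>\delta(T)$, and there are $O(|E|)$ rounds.

*Inequalities (8).* Identify $w$ with $\{(e,\tau):1\le\tau\le w_e\}\subseteq E\times\{1,\dots,|B|\}$. These sets are the ideals of a disjoint union of chains. By the formula in Theorem 1(iii), the slack of (8) is submodular on them.

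*Inequalities (9).* Put $z=1-\bar x(C)\le1$. By (11) and $x\in P_M$, the slack is non-negative whenever $\gamma(T)z\le0$. So we may assume $z>0$, and any $T$ with negative slack has $\gamma(T)\ge1$. Up to a constant, the slack equals the submodular function $(1-z)\rho_D(T)+z\rho_C(T)-x(T)$. □

## 6 Extensions and future work

Theorem 7 also gives extended formulations for families that are not layered.

**Remark 20** Suppose that the non-linear members of $\mathcal H$ can be covered by $q$ nested families. Refine each of them to a maximal chain in $2^{\bar E}$. The unions of one member from each chain form an antimatroid with at most $(|\bar E|+1)^q$ members. Hence $P_M^{\mathcal H}$ is a coordinate projection of a polytope described by (2) and (4). For fixed $q$, this polytope has polynomial dimension.

Several questions remain open. Our systems may contain redundant inequalities, and we have not determined exactly which of their members define facets. Theorem 17 concerns down-closed families only, and we do not claim that every rank describable family is layered. The natural next cases for a description in the original variables are three monomials, and a nested family together with one arbitrary monomial. The questions of [9] on matroid intersection and on polymatroids are not addressed here.

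## Appendix

*Proof of Observation 2* If $R+e\in\mathcal I$, take $F=\emptyset$. Otherwise let $K$ be the unique circuit in $R+e$. The set $K-e$ spans $e$, whereas $S-e$ does not. Hence some $f\in K-e$ is not spanned by $S-e$. Then $f\in R\setminus S$, and both $S-e+f$ and $R+e-f$ are independent. □

*Proof of Observation 5* We check that the stated vectors satisfy (1). For $H\in\mathcal A$, we have $H\subseteq S$ if and only if $H\subseteq A$. Now let $H=Z+e$ be a copy of $e$.

- If $e\notin S$, both sides of (1) vanish.
- If $e\in A$, the second sum vanishes, and both sides equal $[Z\subseteq A]$.
- If $e\in S\setminus A$, the first sum vanishes and the second equals $[H\subseteq\pi_A(e)]$. Since $Z\in\mathcal A_e$, this is $[Z\subseteq A]=[H\subseteq S]$. □

## References

1. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
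2. Brualdi, R.A.: Comments on bases in dependence structures. Bull. Aust. Math. Soc. **1**, 161–167 (1969)
3. Buchheim, C., Klein, L.: Combinatorial optimization with one quadratic term: spanning trees and forests. Discrete Appl. Math. **177**, 34–52 (2014)
4. Chen, R., Dash, S., Günlük, O.: Convexifying multilinear sets with cardinality constraints: structural properties, nested case and extensions. arXiv:2007.15725
5. Chen, R., Dash, S., Günlük, O.: Multilinear sets with two monomials and cardinality constraints. arXiv:2105.10771
6. Crama, Y., Rodríguez-Heck, E.: A class of valid inequalities for multilinear 0–1 optimization problems. Discrete Optim. **25**, 28–47 (2017)
7. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and their Applications, pp. 69–87. Gordon and Breach, New York (1970)
8. Fischer, A., Fischer, F.: Complete description for the spanning tree problem with one linearised quadratic term. Oper. Res. Lett. **41**, 701–705 (2013)
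9. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimisation problems with nested non-linear monomials in the objective function. Math. Program. **169**, 417–446 (2018)
10. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimization problems with monotone monomials in the objective. Discrete Appl. Math. **308**, 20–35 (2022)
11. Földes, S., Hammer, P.L.: Split graphs. Congr. Numer. **19**, 311–315 (1977)
12. Frank, A., Tardos, É.: Generalized polymatroids and submodular flows. Math. Program. **42**, 489–563 (1988)
13. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
14. Vielma, J.P.: Small and strong formulations for unions of convex sets from the Cayley embedding. arXiv:1704.03954
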